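\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Eavg}{\mathcal{E}_{\mathrm{avg}}}
\newcommand{\Efix}{\mathcal{E}_{\mathrm{fix}}}
\newcommand{\dist}{\mathrm{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{TRIPTYCH: Minimax-Optimal Online Loss Estimation\\ for Non-Convex SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How accurately can the expected loss of a model be monitored during training, if no data are held
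out? We answer this question, up to absolute constants, for one-pass stochastic gradient descent
(SGD) on smooth non-convex losses in arbitrary dimension. For $T$ steps of size
$\eta\le 1/\log^2T$, the minimax mean squared error, averaged over the run, has order
\[
  \eta^{3/2}+\sqrt{\eta/T}+(\log T)/T .
\]
At the standard step size $\eta=T^{-1/2}$ this is $T^{-3/4}$. In the worst case, the recent OEUVRE
estimator has error of order $T^{-1/2}$, and every method that smooths the training loss curve has
error at least of order $T^{-2/3}$. The optimal rate is attained by TRIPTYCH, an unbiased estimator
that keeps six models and evaluates each sample six times. Its guarantee extends to momentum and to
slowly adapting versions of Adam. The lower bound holds for every estimator, including those that
store the whole stream and retrain the model without limit. We also determine the minimax error at a
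time step fixed in advance, which has the larger order $\eta/\log(2/\eta)+1/T$.
\end{abstract}

\section{Introduction}

Many models are trained by a gradient method that makes a single pass over a stream of data.
Decisions such as when to stop, or which run to keep, depend on the \emph{expected loss of the
current model}. A validation set measures this quantity, but its samples are lost to training. Every
training sample is itself unseen at the moment it arrives, so one may hope that the stream can serve
both purposes.

The prequential method \cite{dawid,gama} pursues this hope by scoring each sample before training on
it and then smoothing the scores. Old scores describe old models, so smoothing introduces bias.
Pardeshi, Wilder and Singh \cite{oeuvre} removed this bias with OEUVRE, which also scores each sample
on the previous model. If one update changes the loss function by at most $\sigma_t$, their estimator
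has mean squared error $O(\max\{1/t,\sigma_t\})$. For SGD with step size $T^{-1/2}$, this is the
accuracy of a validation set with $\sqrt T$ samples.

The central question left open is how much the stream is really worth. The answer could lie anywhere
between $\sqrt T$ and $T$ validation samples. It is hardest to determine for non-convex models in high
dimension, where the iterates need not converge, uniform convergence gives nothing, and one early
sample can alter the rest of the run. Upper bounds must cope with such trajectories. Lower bounds
must be produced by SGD itself, and must defeat an observer who sees everything that SGD has seen.

In this work, we show that the stream is worth $T^{3/4}$ validation samples, and we find the
corresponding rate for all step sizes up to $1/\log^2T$ (Theorem~\ref{thm:main}). The upper bound
rests on a simple fact. Most of an SGD step is noise, which largely cancels over many steps, while
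sustained motion has to be paid for by descending the loss. Our estimator, TRIPTYCH, exploits this by
comparing models on three time scales. Like OEUVRE, it is unbiased and has constant overhead. The
analysis also covers momentum and a class of data-dependent preconditioners, which addresses a
direction raised in \cite{oeuvre}.

Our main technical contribution is the matching lower bound. We construct a smooth loss on which SGD
records the samples it has seen and then repeatedly travels to a region about which exactly those
samples say nothing. No form of cross-validation, resampling or data-dependent generalization bound
can recover the missing information. The same construction settles the problem at a fixed time step.
Table~\ref{tab:rates} summarizes the results at the standard step size.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
\textbf{Estimator} & \textbf{Criterion} & \textbf{Error} & \textbf{Source}\\
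\midrule
OEUVRE, best pre-determined weights & run average & $\Theta(T^{-1/2})$
  & \cite{oeuvre}, Prop.~\ref{prop:old}\\
Any function of the loss curve & run average & $\Omega(T^{-2/3})$ & Prop.~\ref{prop:old}\\
TRIPTYCH & run average & $O(T^{-3/4})$ & Thm.~\ref{thm:upper}\\
Best possible & run average & $\Theta(T^{-3/4})$ & Thm.~\ref{thm:main}\\
Best possible & fixed time & $\Theta(T^{-1/2}/\log T)$ & Thm.~\ref{thm:fixed}\\
\bottomrule
\end{tabular}
\caption{Worst-case mean squared error for the current loss of non-convex SGD with $\eta=T^{-1/2}$.}
\label{tab:rates}
\end{table}

\section{Related Work}

Prequential estimators combine test-then-train scores using windows, fading factors or adaptive
windows \cite{dawid,gama,adwin}. Progressive validation \cite{bkl} uses the same scores to estimate
the average loss of all past models. The closest work to ours is OEUVRE \cite{oeuvre}, whose
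estimation target we adopt and whose batched recursion is one component of our estimator. The cram
method \cite{cram} also telescopes differences between consecutive models, assuming that these shrink
faster than $1/t$. Both analyses are driven by the size of a single update. Ours uses the
displacement over many updates and comes with a matching lower bound.

Recursive corrections evaluated on a shared sample are standard for estimating gradients
\cite{sarah,storm}. The use of reference points at several scales comes from multilevel Monte Carlo
\cite{giles} and nested variance reduction \cite{snvrg}. We combine these ideas with the descent
inequality for non-convex SGD \cite{gl}. Other methods for monitoring a run estimate the risk in
high-dimensional linear models \cite{bellec} or certify optimization error \cite{aolaritei}. We
estimate the loss itself and assume no statistical model.

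Uniform stability controls the error of the training loss as an estimate of the expected loss
\cite{be,fv}. For non-convex SGD, the stability bounds grow exponentially in the sum of the step
sizes \cite{hrs}. We use them over a short window in Section~\ref{sec:fixed}, and we show that the
resulting rate is optimal at a fixed time.

Limits on loss estimation are known for $k$-fold cross-validation \cite{nuw} and for certain unstable
learning rules \cite{gnsw}. Elder \cite{elder} showed that adaptively chosen queries can retain large
posterior uncertainty, which is also the principle behind our lower bound. We borrow three devices
from optimization lower bounds: encoding past samples in the iterate \cite{klms}, indexing
well-separated directions by sets \cite{feldman}, and completing a smooth function by interpolation
\cite{ds}. Those constructions show that training error misleads or that optimization is slow. Ours
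rules out all estimators of the loss. To our knowledge, the minimax rate of this problem for
non-convex SGD was not previously known.

\section{Problem Setup}

Samples $z_0,z_1,\dots$ are drawn i.i.d.\ from an unknown distribution $\calD$. We call a loss
$\ell(w,z)$, with $w\in\R^d$, \emph{regular} if for every $z$ the function $\ell(\cdot,z)$ takes values
in $[0,1]$, is $1$-Lipschitz, and has a $1$-Lipschitz gradient. We assume neither convexity nor a
bound on $d$. Starting from $w_0=0$, SGD with step size $\eta\in(0,1]$ computes
\[
  w_{t+1}=w_t-\eta\nabla\ell(w_t,z_t).
\]
The expected loss is $R(w)=\E_{z\sim\calD}\,\ell(w,z)$, and our target at time $t$ is the random
number $R(w_t)$.

An \emph{estimator} is a sequence $(L_t)$ in which $L_t$ is any possibly randomized function of
$z_0,\dots,z_t$. It may depend on $\ell$, $\eta$ and $T$. Its error is $M_t=L_t-R(w_t)$. We study
\[
  \Eavg(\eta,T)=\sup_{\ell}\inf_{(L_t)}\sup_{\calD}\frac1T\sum_{t<T}\E M_t^2,
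  \qquad
  \Efix(\eta,T)=\sup_{\ell}\inf_{(L_t)}\sup_{\calD}\E M_T^2,
\]
where $\ell$ ranges over regular losses in all dimensions and on all sample spaces. Unless stated
otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Logarithms are natural, and
$\calF_t=\sigma(z_0,\dots,z_{t-1})$.

\begin{theorem}[Minimax rate]\label{thm:main}
For all $T\ge3$ and $0<\eta\le1/\log^2T$,
\[
  \Eavg(\eta,T)\asymp \eta^{3/2}+\sqrt{\frac{\eta}{T}}+\frac{\log T}{T}.
\]
\end{theorem}

Appendix~\ref{app:main} derives this from Theorems~\ref{thm:upper} and~\ref{thm:hard} below. The last
term is the cost of evaluating a model that never moves. The first two are the largest speed that SGD
can sustain over the run.

\subsection{The TRIPTYCH Estimator}

For an integer period $q\ge1$, define the block averages and increments
\[
  \bar\ell^{\,q}_i(w)=\frac1q\sum_{s=iq}^{(i+1)q-1}\ell(w,z_s),
  \qquad
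  \delta^q_i=\bar\ell^{\,q}_i(w_{iq})-\bar\ell^{\,q}_i(w_{(i-1)q}).
\]
The increment $\delta_i^q$ estimates $R(w_{iq})-R(w_{(i-1)q})$ from $q$ samples that neither model has
seen. Let
\[
  t(q)=\max\{0,\ q(\lfloor (t+1)/q\rfloor-1)\}
\]
be the start of the latest block of length $q$ that is complete at time $t$, or $0$ if there is none.
Set
\[
  b=\lceil\eta^{-1/2}\rceil,\qquad B=b^2,\qquad
  \rho=\sqrt{\eta+\frac1{\eta T}},\qquad
  \gamma_i=\max\Big\{\frac1{i+1},\ \min\{1,\rho\}\Big\}.
\]
On the slowest scale, we apply the batched recursion of \cite{oeuvre} to every $B$-th iterate:
\begin{equation}\label{eq:top}
  O_0=\bar\ell^{\,B}_0(w_0),\qquad
  O_i=\bar\ell^{\,B}_i(w_{iB})+(1-\gamma_i)\big[O_{i-1}-\bar\ell^{\,B}_i(w_{(i-1)B})\big].
\end{equation}
Two faster scales carry this estimate forward to the present:
\begin{equation}\label{eq:est}
  L_t=O_{t(B)/B}+\sum_{i:\ t(B)<ib\le t(b)}\delta^b_i+\sum_{i:\ t(b)<i\le t}\delta^1_i .
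\end{equation}
While $t<B-1$, the term $O_0$ in \eqref{eq:est} is replaced by the average of $\ell(w_0,z_s)$ over
$s\le t$.

\begin{algorithm}[h]
\caption{TRIPTYCH estimator}\label{alg}
\begin{algorithmic}[1]
\For{$t=0,1,\dots,T-1$}
  \For{$q\in\{1,b,B\}$}
    \State $i\gets\lfloor t/q\rfloor$; evaluate $z_t$ on $w_{iq}$ and, if $i\ge1$, on $w_{(i-1)q}$
    \State Add the results to the running sums for $\bar\ell^{\,q}_i$
  \EndFor
  \State Form $\delta^1_i$, $\delta^b_i$ or $O_i$ for each block that has just ended
  \State Output $L_t$ from \eqref{eq:est}, then train on $z_t$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} keeps at most six models. Each sum in \eqref{eq:est} is a difference of two prefix
sums, so only a constant number of scalars is needed besides. No samples are stored, and training is
unaffected.

\textbf{Choice of the periods.} Suppose that the iterates move like a random walk with steps of size
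$\eta$. Then $\delta_i^q$ has variance about $\eta^2$, whatever the value of $q$. When
$\rho\asymp\sqrt\eta$, each of the three scales combines about $\eta^{-1/2}$ increments and so
contributes $\eta^{3/2}$. Further scales cannot improve the worst case, because drift already
costs this much.

\begin{theorem}[Unbiasedness and convergence rate]\label{thm:upper}
For every regular loss, distribution and initial point, every $\eta\in(0,1]$ and every $T\ge2$,
TRIPTYCH satisfies $\E M_t=0$ for all $t<T$, and
\[
  \frac1T\sum_{t<T}\E M_t^2\lesssim \eta^{3/2}+\sqrt{\frac\eta T}+\frac{\log T}{T}.
\]
The same holds for every gradient method in the sense of Definition~\ref{def:method}, with a constant
that depends only on $\mu$ and $\Lambda$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. It uses only boundedness and Lipschitz continuity of the
function being evaluated. The estimator can therefore monitor any $[0,1]$-valued $1$-Lipschitz metric
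at this rate, even one that differs from the training loss.

\section{Learning Algorithms with Multi-Step Stability}

Theorem~\ref{thm:upper} needs a bound on how far the learner moves during a block. We prove one for
the following class.

\begin{definition}[Gradient method]\label{def:method}
Let $\mu\in[0,1)$ and $\Lambda\ge1$. A gradient method has $p_{-1}=0$ and updates
\[
  p_t=\mu p_{t-1}+(1-\mu)\nabla\ell(w_t,z_t),\qquad w_{t+1}=w_t-\eta P_tp_t .
\]
Here $P_t$, $t\ge-1$, are symmetric $\calF_{t+1}$-measurable matrices with eigenvalues in
$[1/\Lambda,\Lambda]$ and $\|P_t-P_{t-1}\|\le\Lambda\sqrt\eta$.
\end{definition}

\begin{lemma}[Multi-step stability]\label{lem:stab}
For a gradient method on a regular loss and every integer $q\ge1$,
\[
  \sum_{i\ge1:\ iq\le T}\E\|w_{iq}-w_{(i-1)q}\|^2\le C(\mu,\Lambda)\,\eta^2T\,(1+q\rho^2).
\]
\end{lemma}

See Appendix~\ref{app:stab} for the proof. On average, the squared displacement over $q$ steps is thus
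of order at most $\eta^2q+(\eta\rho q)^2$. A one-step bound gives only $(\eta q)^2$.

SGD and heavy-ball momentum have $P_t=I$. Adam \cite{adam} without bias correction has
$P_t=\mathrm{diag}(1/(\sqrt{\nu_t}+\epsilon_0))$, where the coordinates of $\nu_t$ lie in $[0,1]$ and
change by at most $1-\beta_2$ per step. It satisfies Definition~\ref{def:method} with
$\Lambda=\max\{1+\epsilon_0,\epsilon_0^{-2}\}$ whenever $1-\beta_2\le\eta$.

The schedule $\eta_t=(t+1)^{-1/2}$ is covered as well. On the epoch $2^j\le t+1<2^{j+1}$ it is a
gradient method with $\eta=2^{-j/2}$ and $P_t=(\eta_t/\eta)I$. Restarting the estimator in each epoch
gives total squared error $O(2^{j/4})$ there. The average error is then $O(T^{-3/4})$ for all $T$,
without knowledge of the horizon.

\section{Lower Bounds for $(L_t)$}

\subsection{Arbitrary Estimators}

Fix a sufficiently large absolute constant $C_0$ and write $h=\eta/C_0$. Our hard instance consists
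of $n$ episodes. In each, SGD descends a ramp of slope $r$ for about $k$ steps.

\begin{theorem}[Hard instance]\label{thm:hard}
Let $\sqrt h\le r\le1/2$ and
\[
  k=\Big\lceil\frac{6\log(1/h)}h+\frac5{hr}\Big\rceil .
\]
Let $n\ge1$ and $t_1\ge0$ be integers with $16n\le\exp(r/(10^4h))$. Put $t_i=t_1+(i-1)k$ and
$H=t_1+nk$. Assume that either
\[
  \text{\rm(a)}\ \ nr\le1,\qquad\text{or}\qquad\text{\rm(b)}\ \ r=\sqrt h\ \text{ and }\ t_1=0 .
\]
Then there are a regular loss in dimension $O(H^2\log H)$ and a set $\calJ\subseteq\{1,\dots,k-1\}$,
depending only on $h$ and $r$, with $|\calJ|\ge1/(2hr)$, for which the following holds. For each
$N\ge0$ there is a prior on $\calD$ under which every estimator, even if it is given $N$ additional
independent samples, has
\[
  \E M_{t_i+j}^2\gtrsim\frac1{k+N}\qquad\text{for all }1\le i\le n\text{ and }j\in\calJ .
\]
\end{theorem}

Appendix~\ref{app:hard} contains the proof, whose idea is as follows. Each sample carries an
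identifier. For every set $A$ of identifiers there is a coin with a small unknown bias, and a sample
reveals a toss of this coin only if its identifier is \emph{not} in $A$. SGD writes the identifiers it
sees into its parameters. At the start of an episode, this record triggers a tiny push in a direction
indexed by the set $A$ seen so far. Negative curvature amplifies the push, and the iterate slides
into a region where the loss depends on the coin of $A$. All earlier samples are silent about that
coin, so at most $k+N$ tosses are available.

The slope $r$ is limited because the loss is bounded. Descending for $T$ steps uses up about $hr^2T$
of its range, which permits $r\approx(hT)^{-1/2}$. For larger step sizes we add a term that rises by
about $h^2$ per step although its gradient vanishes at every iterate. This restores the height that is
lost and permits $r=\sqrt h$. The two choices give the first two terms of Theorem~\ref{thm:main}.

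\begin{corollary}[Value of the training stream]\label{cor:val}
Let $\eta=T^{-1/2}$ with $T$ sufficiently large. If estimators also receive an independent validation
set of size $N\ge0$, the minimax average error has order $1/(N+T^{3/4})$.
\end{corollary}

Additional smoothness does not change the exponent $3/4$.

\begin{proposition}\label{prop:smooth}
Fix an integer $p\ge2$. For $\eta=T^{-1/2}$ and all sufficiently large $T$, there is a regular
$C^\infty$ loss, whose first $p$ derivatives have operator norm at most $1$, on which every estimator
has worst-case average error at least $c_pT^{-3/4}/\log^2T$. Here $c_p>0$ depends only on $p$.
\end{proposition}

These two statements are proved in Appendices~\ref{app:main} and~\ref{app:smooth}.

\subsection{Fixed-Time Estimation}\label{sec:fixed}

Averaging over the run is essential in Theorem~\ref{thm:main}. A loss designed against one time step
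can spend its entire range just before that step.

\begin{theorem}\label{thm:fixed}
For all $T\ge1$ and $\eta\in(0,1]$,
\[
  \Efix(\eta,T)\asymp\frac{\eta}{\log(2/\eta)}+\frac1T .
\]
\end{theorem}

The upper bound is attained by the training loss of $w_T$ on a window of recent samples, and the
lower bound uses one steep episode (Appendix~\ref{app:fixed}). Hence OEUVRE's bound is within a
logarithmic factor of the best guarantee that can hold at every step.

\subsection{Prequential Estimators and OEUVRE}

Over a whole run, the earlier estimators are suboptimal by polynomial factors.

\begin{proposition}\label{prop:old}
Let $\eta\in(0,1]$ and $T\ge1$.
\begin{enumerate}
\item[\rm(a)] There is a regular loss on which every estimator that computes $L_t$ from the scores
$\ell(w_s,z_s)$, $s\le t$, has worst-case average error $\gtrsim\eta^{4/3}$.
\item[\rm(b)] There are a regular loss and a distribution on which OEUVRE, with any pre-determined
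weights, has $\E M_t^2\ge\eta/160$ for all $t$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:old}. Part (a) covers sliding windows, moving averages, fading
factors and ADWIN, with any tuning based on the scores.

\textbf{Interpretation of the rates.} Take $\eta=T^{-1/2}$. In the worst case, the $T$ training samples
are worth $T^{3/4}$ validation samples on average over the run, and $\sqrt T\log T$ at a step chosen
in advance. The first figure cannot be reached from the loss curve alone. Six evaluations per sample
suffice to reach it, and unlimited further computation gains only a constant factor. An average error
of order $1/T$ requires a validation set whose size is of order $T$.

\section{Discussion}

Our results are theoretical and concern the worst case. The hard losses are artificial. Their
parameter dimension is polynomial in $T$, and each sample has exponentially many coordinates. The
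rate as a function of the dimension, and the rate for particular network architectures, remain open.

The lower bound $\eta^{3/2}$ uses a rapidly varying Hessian, so this term may improve for smoother
losses when $\eta\gg T^{-1/2}$. The condition $\eta\le1/\log^2T$ enters only through a union bound
over episodes. Finally, our constants for Adam deteriorate as $\epsilon_0\to0$, and we do not treat
rapidly changing preconditioners or drifting data.

\appendix
\section{Deferred proofs}

\subsection{Proof of Lemma~\ref{lem:stab}}\label{app:stab}

Constants in this proof and the next may depend on $\mu$ and $\Lambda$. Write
$g_t=\nabla\ell(w_t,z_t)$, so that $\|g_t\|,\|p_t\|\le1$. We remove the momentum by the standard change
of variables $y_t=w_t-\frac{\eta\mu}{1-\mu}P_{t-1}p_{t-1}$. Then $y_t$ is $\calF_t$-measurable,
$\|y_t-w_t\|\lesssim\eta$, and
\[
  y_{t+1}-y_t=-\eta P_tg_t-\frac{\eta\mu}{1-\mu}(P_t-P_{t-1})p_{t-1}.
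\]
Hence $\|y_{t+1}-y_t\|\lesssim\eta$. Since $\|P_t-P_{t-1}\|\lesssim\sqrt\eta$ and $\nabla R$ is
$1$-Lipschitz,
\[
  d_t:=\E[y_{t+1}-y_t\mid\calF_t]=-\eta P_{t-1}\nabla R(y_t)+e_t,\qquad \|e_t\|\lesssim\eta^{3/2}.
\]
Smoothness of $R$ and Young's inequality give
\[
  \E[R(y_{t+1})\mid\calF_t]-R(y_t)
  \le-\frac\eta\Lambda\|\nabla R(y_t)\|^2+C\eta^{3/2}\|\nabla R(y_t)\|+C\eta^2
  \le-\frac\eta{2\Lambda}\|\nabla R(y_t)\|^2+C'\eta^2 .
\]
Summing and using $0\le R\le1$, we get
$\sum_{t<T}\E\|\nabla R(y_t)\|^2\lesssim1/\eta+\eta T=T\rho^2$. Because $\rho^2\ge\eta$, it follows
that $\sum_{t<T}\E\|d_t\|^2\lesssim\eta^2T\rho^2$.

The displacement of $w$ over a block of length $q$ has three parts. The sum of the martingale
differences $y_{t+1}-y_t-d_t$ has second moment $O(\eta^2q)$. The sum of the $d_t$ has squared norm at
most $q\sum\|d_t\|^2$, summed over the block. The difference between $w$ and $y$ at the two endpoints
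contributes $O(\eta^2)$. Adding up at most $T/q$ blocks proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We have $t(B)\le t(b)\le t$, the number $t(B)$ is a multiple of $b$, and $t(q)>t-2q$. Put
\[
  U_i=O_i-R(w_{iB}),\qquad
  \xi_i^q=\delta_i^q-\big(R(w_{iq})-R(w_{(i-1)q})\big),\qquad
  D_i^q=\E\|w_{iq}-w_{(i-1)q}\|^2 .
\]
Telescoping \eqref{eq:est} gives
\begin{equation}\label{eq:split}
  M_t=U_{t(B)/B}+\sum_{t(B)<ib\le t(b)}\xi_i^b+\sum_{t(b)<i\le t}\xi_i^1 .
\end{equation}
For each $q$, the $\xi_i^q$ are martingale differences in $i$, and Lipschitz continuity gives
$\E(\xi_i^q)^2\le D_i^q/q$. We bound the second moments of the three terms separately, summed over
$t<T$. We use
\[
  1/\eta\le B\le4/\eta,\qquad \eta T\rho^2=1+\eta^2T,\qquad
  \eta T\rho\le\eta^{3/2}T+\sqrt{\eta T}.
\]

\emph{Period $1$.} The last sum has at most $2b$ terms, each of variance $O(\eta^2)$. The total is
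$O(\eta^{3/2}T)$.

\emph{Period $b$.} Each $\xi_i^b$ occurs for at most $2B$ values of $t$. By Lemma~\ref{lem:stab}, the
total is at most
\[
  \frac{2B}b\sum_iD_i^b\lesssim b\eta^2T(1+b\rho^2)\lesssim\eta^{3/2}T+1 .
\]

\emph{Period $B$.} The times $t<B-1$ contribute at most $\sum_{t<T}1/(t+1)\lesssim\log T$. For
$i\ge1$, the variable $U_i-(1-\gamma_i)U_{i-1}$ is the centered average, over $B$ samples independent
of $\calF_{iB}$, of the function
\[
  \gamma_i\,\ell(w_{iB},\cdot)+(1-\gamma_i)\big[\ell(w_{iB},\cdot)-\ell(w_{(i-1)B},\cdot)\big].
\]
Thus $\E U_i=0$, and \eqref{eq:split} gives $\E M_t=0$. Moreover, $V_i=B\,\E U_i^2$ satisfies
$V_0\le1$ and
\[
  V_i\le(1-\gamma_i)^2V_{i-1}+\gamma_i^2+2D_i^B .
\]
As in \cite{oeuvre}, the inequality $1/\gamma_i-1/\gamma_{i-1}\le1$ implies
$(1-\gamma_i)\gamma_{i-1}\le\gamma_i$, and hence $(1-\gamma_i)^2\gamma_{i-1}+\gamma_i^2\le\gamma_i$.
With $\gamma=\min\{1,\rho\}$, induction gives
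\[
  V_i\le\gamma_i+2\sum_{j=1}^i(1-\gamma)^{i-j}D_j^B .
\]
Each $U_i$ is used at most $B$ times, and only indices $i<\lfloor T/B\rfloor$ occur.
Lemma~\ref{lem:stab} gives $\sum_jD_j^B\lesssim\eta T\rho^2$. The total is therefore at most
\[
  \sum_{i<\lfloor T/B\rfloor}V_i\lesssim\log T+\frac{\gamma T}B+\frac{\eta T\rho^2}\gamma
  \lesssim\log T+\eta T\rho+\eta T\rho^2 .
\]
The three contributions add up to $O(\log T+\sqrt{\eta T}+\eta^{3/2}T)$.\qed

\subsection{Supporting lemmas for the lower bounds}

\begin{lemma}[Extension]\label{lem:ext}
Let $K\subset\R^d$ be finite and nonempty. Let $f:K\to\R$ and $G:K\to\R^d$ satisfy $|f|\le C$,
$\|G\|\le C$ and, for all $x,y\in K$,
\begin{equation}\label{eq:whitney}
  |f(y)-f(x)-\langle G(x),y-x\rangle|\le C\|x-y\|^2,\qquad \|G(x)-G(y)\|\le C\|x-y\| .
\end{equation}
Then some $\tilde f:\R^d\to\R$ has $\tilde f=f$ and $\nabla\tilde f=G$ on $K$, satisfies
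$|\tilde f|\le15C$ and $\|\nabla\tilde f\|\le15C$ everywhere, and has a $15C$-Lipschitz gradient.
\end{lemma}

\begin{proof}
Wells's theorem \cite{wells} (see also \cite{alm}) states that a pair $(f,G)$ on a subset of a Hilbert
space extends to a function with $L$-Lipschitz gradient if, for all $x,y$ in the subset,
\[
  f(y)\le f(x)+\tfrac12\langle G(x)+G(y),y-x\rangle+\tfrac L4\|x-y\|^2-\tfrac1{4L}\|G(x)-G(y)\|^2 .
\]
Condition \eqref{eq:whitney} implies this with $L=7C$. Set $f=0$ and $G=0$ on
$\{x:\dist(x,K)\ge1\}$. On the enlarged set, \eqref{eq:whitney} holds with $2C$, so there is an
extension with $14C$-Lipschitz gradient. It vanishes at distance at least $1$ from $K$. At all other
points, Taylor expansion from the nearest point of $K$ bounds its gradient by $15C$ and its absolute
value by $9C$.
\end{proof}

Suppose that $\tilde F(\cdot,z)$ has its value, its gradient and the Lipschitz constant of its gradient
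bounded by an absolute constant. For $C_0$ large enough,
\begin{equation}\label{eq:scale}
  \ell=\tfrac12+\tilde F/C_0
\end{equation}
is regular, and SGD with step size $\eta$ on $\ell$ is SGD with step size $h$ on $\tilde F$. The
bounds on $\tilde F$ below use only $h\le1/10$, so they do not depend on $C_0$.

We also use two elementary facts.
\begin{enumerate}
\item[(F1)] Let $\theta$ be a uniform sign and $Z$ an observation. The posterior variance of $\theta$
is $1-\hat\theta^2$, where $\hat\theta=\E[\theta\mid Z]$. Moreover $\E\hat\theta^2\le\E|\hat\theta|$, and
the latter equals the total variation distance between the two conditional laws of $Z$.
\item[(F2)] Let $\ell(w,z)=z\in\{0,1\}$, with a uniform prior on $\E z$. The Bayes risk at time $t$ is
$1/(6(t+3))$. Hence $\Eavg\gtrsim\log(2T)/T$ and $\Efix\gtrsim1/T$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

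\paragraph{Step 1: the distributions.}
Let $Q=4H^2$. Let $\mathcal A_i$ be the family of subsets of $[Q]=\{1,\dots,Q\}$ of size $t_i$, and let
$\mathcal A=\bigcup_{i\le n}\mathcal A_i$. A sample is $z=(a,(c_A)_{A\in\mathcal A})$, with identifier
$a\in[Q]$ and coins $c_A\in\{-1,0,1\}$. Put
\[
  \varepsilon=\frac1{100\sqrt{k+N}} .
\]
Since $k\ge1/(hr)\ge1/r^2$, we have $\varepsilon\le r/100$. For $\theta\in\{\pm1\}^{\mathcal A}$, define
$\calD_\theta$ as follows. The identifier is uniform. Given $a$, the coins are independent. If $a\in A$
then $c_A=0$, and otherwise $c_A$ is a sign with mean $\varepsilon\theta_A$. The prior on $\theta$ is
uniform.

\paragraph{Step 2: a smooth function.}
Choose unit vectors $u_A\in\R^D$, $A\in\mathcal A$, with pairwise inner products at most $1/2$. A
spherical cap $\{x:\langle x,u\rangle\ge1/2\}$ has measure at most $e^{-D/8}$, so a greedy choice
succeeds with $D=O(H\log H)$. The parameter is
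\[
  w=(m,v_1,\dots,v_n)\in\R^Q\times(\R^D)^n ,
\]
which has dimension $O(H^2\log H)$.

In any dimension, let $\phi(y)=(1-\|y\|^2)_+^2$. This function vanishes outside the open unit ball,
and $\phi(0)=1$, $\nabla\phi(0)=0$ and $\|\nabla\phi\|\le2$. Its gradient is $8$-Lipschitz. Define
\[
  s(x)=\max\{0,\min\{x,r,4-x\}\},\qquad S(x)=\int_0^xs(x')\,dx' .
\]
Note that $S(4)\le4r$. In case (a) put $\kappa=0$. In case (b) put $\kappa=S(4)/(h^2k)$, which is at
most $4r^2/(5h)<1$. Let
\begin{align*}
F(w,z)={}&-m_a &&\text{(record)}\\
 &-h^2\sum_{i}\sum_{A\in\mathcal A_i}\phi\Big(\frac{2(m-h\one_A)}h\Big)\sin\langle u_A,v_i\rangle
   &&\text{(push)}\\
 &-\sum_iS(\|v_i\|) &&\text{(ramp)}\\
 &+\sum_i\sum_{A\in\mathcal A_i}c_A\,\phi(v_i-2u_A) &&\text{(coin)}\\
 &+\kappa h^2\sum_{a'\in[Q]}\phi(m_{a'}/h-1) &&\text{(lift)}.
\end{align*}

The gradient of $F(\cdot,z)$ is Lipschitz with an absolute constant, as we now check term by term.
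The points $h\one_A$ are at least $h$ apart, so the push summands have supports with disjoint
interiors. Each has an $O(1)$-Lipschitz gradient because of the factor $h^2$. The ramp and coin terms
are separable over $i$, and the lift term is separable over $a'$, so it suffices to consider one
block. The map $v\mapsto s(\|v\|)v/\|v\|$ is $1$-Lipschitz, since $s$ is $1$-Lipschitz and
$0\le s(x)\le x$ for $x\ge0$. The points $2u_A$ are at least $2$ apart, so the coin summands within a
block also have supports with disjoint interiors. Each lift summand has an $8$-Lipschitz gradient.

\paragraph{Step 3: one episode.}
Let $a_t$ be the identifier of $z_t$, let $I_t=\{a_0,\dots,a_{t-1}\}$, and let $A_i=I_{t_i}$. Suppose
that $|A_i|=t_i$. Define $x_{i,t}=0$ for $t\le t_i$, $x_{i,t_i+1}=h^3$, and for $t>t_i$,
\begin{equation}\label{eq:scalar}
  x_{i,t+1}=x_{i,t}+h\,s(x_{i,t})-h\,c_{A_i}(z_t)\,\phi'(x_{i,t}-2).
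\end{equation}
The last term vanishes unless $1<x_{i,t}<3$. Recall that $hr\le1/20$.

At first the sequence is deterministic. It is multiplied by $1+h$ at each step until it reaches $r$,
and then it increases by $hr$ per step. So it first reaches $[1,1+hr]$ at a time $t_i+\tau$, where
$\tau$ depends only on $h$ and $r$, and
\[
  \tau\le\frac{6\log(1/h)}h+\frac1{hr}+3 .
\]
Let $J=\lceil9/(4hr)\rceil\le2.3/(hr)$. Call episode $i$ \emph{calm} if
\[
  \Big|h\sum_{t=t_i+\tau}^{t_i+\tau+j-1}c_{A_i}(z_t)\,\phi'(x_{i,t}-2)\Big|\le\frac3{20}
  \qquad\text{for all }j\le J .
\]
Under any $\calD_\theta$, the conditional means of these increments add up to at most
$2h\varepsilon J\le1/20$ in absolute value. The centered increments are bounded by $4h$. By the maximal
Azuma--Hoeffding inequality, given $\calF_{t_i}$ the episode fails to be calm with probability at most
\begin{equation}\label{eq:azuma}
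  2\exp\Big(-\frac{(1/10)^2}{32h^2J}\Big)\le2\exp\Big(-\frac r{10^4h}\Big).
\end{equation}

Suppose that the episode is calm. Since $s=r$ on $[1/2,7/2]$, induction on $j$ gives
\[
  |x_{i,t_i+\tau+j}-1-jhr|\le1/5\qquad(0\le j\le J).
\]
Indeed, this bound keeps the sequence in $[4/5,7/2]$. Define
\[
  \calJ=\{\tau+j:\ j\in\mathbb Z,\ |jhr-1|\le3/10\}.
\]
Then $|\calJ|\ge0.6/(hr)-1\ge1/(2hr)$. For $t\in t_i+\calJ$ we have $|x_{i,t}-2|\le1/2$, so
\begin{equation}\label{eq:exposed}
  \phi(x_{i,t}-2)\ge1/2 .
\end{equation}
At $j=J$ the sequence exceeds $3$, and from then on it is noiseless and nondecreasing. It enters
$[4-r,4]$ within $\lceil1/(hr)\rceil$ further steps, after which $4-x_{i,t}$ contracts by the factor
$1-h$. Since $\tau+J+\lceil1/(hr)\rceil\le k$, we have $\calJ\subseteq\{1,\dots,k-1\}$ and
\begin{equation}\label{eq:rest}
  0\le4-x_{i,t}\le r(1-h)^{t-t_i-k}\qquad(t\ge t_i+k).
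\end{equation}

\paragraph{Step 4: the trajectory and the loss.}
Let $\mathcal G_i$ be the event that $a_0,\dots,a_{t_i+k-1}$ are distinct and episodes $1,\dots,i$ are
calm. It is determined by $z_0,\dots,z_{t_i+k-1}$, and its definition does not involve $\theta$ or
$\varepsilon$. Identifiers collide with probability at most $H^2/(2Q)=1/8$. By \eqref{eq:azuma} and the
assumption on $n$, we have $\Pr(\mathcal G_i)\ge3/4$ under every $\calD_\theta$.

We claim that on $\mathcal G_i$, SGD with step size $h$ on $F$, started at $0$, satisfies for
$t\le t_i+k$
\begin{equation}\label{eq:traj}
  m=h\one_{I_t},\qquad v_j=x_{j,t}\,u_{A_j}\quad(j\le i),\qquad v_j=0\quad(j>i).
\end{equation}
We argue by induction on $t$. At every point $m=h\one_I$, the push and lift terms have zero gradient in
$m$. So step $t$ adds $h$ to coordinate $a_t$ of $m$ and changes no other coordinate of $m$.

Since $|I_t|=t$, the push term acts on $v_j$ only at $t=t_j$. Until then $v_j$ stays at $0$, where the
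ramp and coin terms have zero gradient. The push moves it to $h^3u_{A_j}$. For $x\ge0$ and $A'\ne A$,
\[
  \|xu_A-2u_{A'}\|^2\ge x^2-2x+4\ge3 ,
\]
so the ray through $u_{A_j}$ meets the support of no other coin summand. On this ray the gradients of
the ramp term and of the summand for $A_j$ are parallel to $u_{A_j}$, and the update is
\eqref{eq:scalar}. This proves \eqref{eq:traj}.

Let $K$ be the finite set of all points \eqref{eq:traj}, over all $i\le n$, all sample sequences in
$\mathcal G_i$ and all $t\le t_i+k$. We show that $F(\cdot,z)$ and its gradient are $O(1)$ on $K$, for
every $z$. This is clear for the record and push terms, and for all terms when $t<t_1$. Consider
$t_i\le t\le t_i+k$. Only $v_i$ can contribute to the coin term, so that term and its gradient are
$O(1)$. Since $(1-h)^k\le e^{-5}$, the bound \eqref{eq:rest} gives
\[
  \sum_{j<i}(4-x_{j,t})^2\le2r^2 .
\]
The ramp term therefore has squared gradient norm at most $3r^2$, and its value is
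$-(i-1)S(4)+O(1)$. In case (a) this is $O(1)$, because $nS(4)\le4$. In case (b) the lift term has zero
gradient and value
\[
  \kappa h^2t=S(4)\,t/k=(i-1)S(4)+O(1),
\]
so the sum of the two terms is $O(1)$.

By Step 2, the values and gradients of $F(\cdot,z)$ on $K$ also satisfy \eqref{eq:whitney} with an
absolute constant. Lemma~\ref{lem:ext} extends them to a function $\tilde F(\cdot,z)$, and
\eqref{eq:scale} defines a regular loss. The gradients of $\tilde F$ and $F$ agree on $K$, so SGD on
this loss also satisfies \eqref{eq:traj} on $\mathcal G_i$.

\paragraph{Step 5: no estimator knows the coin.}
Fix $i$ and $t\in t_i+\calJ$. Let $Z$ consist of $z_0,\dots,z_{t_i+k-1}$, the $N$ additional samples and
the estimator's random seed. Then $L_t$, $w_t$, $A_i$ and $\mathcal G_i$ are determined by $Z$. On
$\mathcal G_i$ we have $w_t\in K$, so $\tilde F(w_t,z)=F(w_t,z)$ for \emph{every} $z$. Taking the
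expectation over $z\sim\calD_\theta$ gives
\[
  R(w_t)=R_0(Z)+\frac{\varepsilon}{C_0}\Big(1-\frac{t_i}Q\Big)\phi(x_{i,t}-2)\,\theta_{A_i},
\]
where the function $R_0$ does not depend on $\theta$. By \eqref{eq:exposed}, the coefficient of
$\theta_{A_i}$ is at least $\varepsilon/(4C_0)$. Let $\hat\theta=\E[\theta_{A_i}\mid Z]$ if $|A_i|=t_i$,
and $\hat\theta=0$ otherwise. The conditional mean squared error is at least the posterior variance, so
\[
  \E M_t^2\ge\frac{\varepsilon^2}{16C_0^2}\,\E\big[\one_{\mathcal G_i}(1-\hat\theta^2)\big]
  \ge\frac{\varepsilon^2}{16C_0^2}\Big(\frac34-\E\hat\theta^2\Big).
\]

Now condition on all identifiers in $Z$. They are independent of $\theta$ and they determine $A_i$.
Given them, the pairs consisting of $\theta_A$ and the observed values of $c_A$ are independent across
$A$. Thus $\hat\theta$ depends only on the observed values of $c_{A_i}$. These are $0$ on the first
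$t_i$ samples, whose identifiers lie in $A_i$. There remain at most $k+N$ independent signs with mean
$\varepsilon\theta_{A_i}$. The Kullback--Leibler divergence between the two laws of one sign is
$\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le4\varepsilon^2$. By (F1) and Pinsker's inequality,
\[
  \E\hat\theta^2\le\varepsilon\sqrt{2(k+N)}\le1/4 .
\]
Hence $\E M_t^2\ge\varepsilon^2/(32C_0^2)\gtrsim1/(k+N)$.\qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:val}}\label{app:main}

The upper bound is Theorem~\ref{thm:upper}, and (F2) gives the lower bound $(\log T)/T$.

Suppose first that $hT<\log^2(1/h)$. Then $h^{3/2}T\le\sqrt h\log^2(1/h)\lesssim1$. Also, either
$hT\le1$, or $\sqrt{hT}\le\log(1/h)\le\log T$. So the term $(\log T)/T$ dominates the other two, and
we are done.

Suppose now that $hT\ge\log^2(1/h)$. Take
\[
  r=\max\{\sqrt h,\ (hT)^{-1/2}\},\qquad t_1=0,\qquad n=\lfloor T/k\rfloor .
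\]
For $C_0$ large, $r\le1/\log(1/h)\le1/12$. It follows that $5/(hr)\le k\le12/(hr)$. Since
$hrT\ge\sqrt{hT}\ge12$, we have $T\ge k$ and hence $n\ge T/(2k)$. The assumption on $\eta$ gives
$r/h\ge h^{-1/2}\ge\sqrt{C_0}\log T$, so $16n\le16T\le\exp(r/(10^4h))$ for $C_0$ large.

If $r=\sqrt h$, case (b) of Theorem~\ref{thm:hard} applies. Otherwise $nr\le hr^2T/5\le1$, and case (a)
applies. In both cases the average error is at least a constant multiple of
\[
  \frac{n|\calJ|}T\cdot\frac1{k+N}\gtrsim\frac1{k+N}.
\]
For $N=0$ this is $\gtrsim hr\asymp\eta^{3/2}+\sqrt{\eta/T}$, which proves Theorem~\ref{thm:main}.

For $\eta=T^{-1/2}$ and large $T$ we have $hT\ge\log^2(1/h)$ and $k\asymp T^{3/4}$, which gives the lower
bound of Corollary~\ref{cor:val}. For its upper bound, use the validation average if $N\ge T^{3/4}$, and
TRIPTYCH otherwise.\qed

\subsection{Proof of Proposition~\ref{prop:smooth}}\label{app:smooth}

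We modify Appendix~\ref{app:hard}, letting $C_0$ depend on $p$. Take $r=(hT)^{-1/2}$, $t_1=0$,
$\kappa=0$,
\[
  k=\Big\lceil\frac{2(p+1)\log(1/h)+5}{hr}\Big\rceil,\qquad n=\lfloor T/k\rfloor .
\]
For large $T$ we have $\sqrt h\le r\le1/2$, $1\le n\le1/r$ and $16n\le\exp(r/(10^4h))$. Make the
following changes to $F$.
\begin{enumerate}
\item Let $\phi$ be a $C^\infty$ radial function with a fixed profile and values in $[0,1]$. It equals
$1$ near $0$, is at least $1/2$ for $\|y\|\le1/2$, vanishes for $\|y\|\ge1$, and has
$\|\nabla\phi\|\le2$.
\item Let $s=rs_0$, where $s_0:[0,\infty)\to[0,1]$ is a fixed $C^\infty$ function. It equals $x$ near
$0$, is at least $x$ on $[0,1/2]$, equals $1$ on $[1/2,7/2]$, and vanishes on $[4,\infty)$.
\item Replace $-m_a$ by $-\sin m_a$, and replace the factor $h^2$ in the push term by $h^p$.
\item Replace the coin term by $\Phi(W_+)-\Phi(W_-)$, where
$W_\pm=\sum_i\sum_{A\in\mathcal A_i:\,c_A=\pm1}\phi(v_i-2u_A)$. Here $\Phi$ is a fixed $C^\infty$
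function that is the identity on $[0,1]$ and constant on $[2,\infty)$.
\end{enumerate}
Now $F$ and its first $p$ derivatives are bounded everywhere by a constant depending only on $p$. This
is immediate for the record and push terms. For a separable sum, a derivative of order at least two
has operator norm at most the largest norm of a block. The ramp term also has absolute value at most
$4nr\le4$ and gradient norm at most $r\sqrt n\le1$. The functions $W_\pm$ are nonnegative with bounded
Hessian, so $\|\nabla W_\pm\|^2\lesssim W_\pm$, and the chain rule bounds the derivatives of
$\Phi(W_\pm)$. We can thus apply \eqref{eq:scale} to $F$ itself, without Lemma~\ref{lem:ext}.

On the points \eqref{eq:traj} we have $W_\pm\le1$, so change 4 alters neither values nor gradients there.
A new identifier still adds $h$ to its coordinate. In \eqref{eq:scalar} the initial value is
$h^{p+1}$, and it grows by a factor of at least $1+hr$ per step until it reaches $1/2$. Hence
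$\tau+J\le k$ for the new $k$. The analysis of calm episodes up to \eqref{eq:exposed} is unchanged, and
from time $t_i+\tau+J$ on the sequence stays above $3$. The bound \eqref{eq:rest} is no longer needed.
Step 5 applies as before and gives an average error of at least a constant multiple, depending on $p$, of
\[
  \frac{n|\calJ|}{Tk}\gtrsim\frac1{hrk^2}\ge c_p\frac{T^{-3/4}}{\log^2T}.
\]
\qed

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

\emph{Upper bound.} Let $q=\min\{T,\lfloor\log(1/\eta)/(3\eta)\rfloor+1\}$ and
\[
  L_T=\frac1q\sum_{s=T-q}^{T-1}\ell(w_T,z_s).
\]
Condition on $w_{T-q}$. Replacing one of these $q$ samples changes the next iterate by at most $2\eta$,
and each later step expands distances by a factor of at most $1+\eta$, as in \cite{hrs}. So
$\ell(w_T,z)$ changes by at most $\beta=2\eta e^{\eta(q-1)}\le2\eta^{2/3}$, for every $z$.

Feldman and Vondr\'ak \cite{fv} prove that for a $[0,1]$-valued loss and a $\beta$-uniformly stable
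algorithm on $q$ samples, the mean squared difference between the training loss and the expected loss
is at most $16\beta^2+2/q$. Hence
\[
  \E M_T^2\le64\eta^{4/3}+\frac2q\lesssim\frac\eta{\log(2/\eta)}+\frac1T .
\]

\emph{Lower bound.} The term $1/T$ comes from (F2). Take $r=1/2$ and $n=1$ in case (a) of
Theorem~\ref{thm:hard}, so that $k\asymp\log(2/\eta)/\eta$. If $T<k$, then $1/T>1/k$ and we are done.
Otherwise choose $j\in\calJ$ and $t_1=T-j$. The theorem gives $\E M_T^2\gtrsim1/k$.\qed

\subsection{Proof of Proposition~\ref{prop:old}}\label{app:old}

\emph{Part (a).} Let $k=\lceil h^{-4/3}\rceil$. If $T<k$, then (F2) suffices, so assume $T\ge k$. For
signs $\theta=(\theta_0,\dots,\theta_{\lfloor T/k\rfloor})$ and $0\le t\le T$, put
\[
  g_\theta(t)=\frac{h^2}{20}\,\theta_{\lfloor t/k\rfloor}\,\dist(t,k\mathbb Z).
\]
This function is $h^2$-Lipschitz, and $|g_\theta|\le h^2k/40\le1$. A sample is $z=(a,\theta,\zeta)$.
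Under $\calD_\theta$ the second component is fixed, $a$ is uniform on $[Q]$ with $Q=4T^2$, and $\zeta$ is
independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. The prior on $\theta$ is uniform.

At each point $m=h\one_A\in\R^Q$ with $|A|\le T$, prescribe the value $-m_a+g_\theta(|A|)$ and the
gradient $-\one_{\{a\}}$. Condition \eqref{eq:whitney} holds because
\[
  \big|g_\theta(|A|)-g_\theta(|A'|)\big|\le h^2|A\triangle A'|=\|h\one_A-h\one_{A'}\|^2 .
\]
Extend by Lemma~\ref{lem:ext}, add $\zeta$, and apply \eqref{eq:scale}.

Condition on the first $T$ identifiers being distinct. This event has probability at least $7/8$ and is
independent of $\theta$ and the $\zeta_t$. Then $w_t=h\one_{\{a_0,\dots,a_{t-1}\}}$, and
\[
  \ell(w_t,z_t)=\tfrac12+\frac{g_\theta(t)+\zeta_t}{C_0},\qquad
  R(w_t)=\tfrac12+\frac{g_\theta(t)-ht/Q}{C_0}.
\]
Only $k$ scores depend on a given $\theta_i$. The square root of the density of $\zeta$ has a derivative
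of squared $L^2$ norm $\pi^2/4$. So the square roots of the densities of $\zeta+u$ and $\zeta-u$ are at
squared $L^2$ distance at most $\pi^2u^2$. This squared Hellinger distance is subadditive over independent
observations, and its square root bounds total variation. The two laws of the $k$ scores are therefore at
total variation distance at most $\pi h^2k^{3/2}/40\le1/4$. By (F1),
\[
  \E M_t^2\gtrsim h^4\dist(t,k\mathbb Z)^2 .
\]
The average over $t<T$ is $\gtrsim h^4k^2\gtrsim\eta^{4/3}$.

\medskip
\emph{Part (b).} OEUVRE is the recursion \eqref{eq:top} with $B=1$ and deterministic weights $\gamma_t$.
Let $w\in\R$ and $z=(\omega,c)$, where $\omega$ is uniform on $[0,2\pi]$ and $c$ is an independent uniform
sign. Take
\[
  \ell(w,z)=\tfrac12+\tfrac14\big(\cos(w-\omega)+c\big).
\]
The step $\Delta_t=w_t-w_{t-1}$ has $|\Delta_t|\le1/4$ and $\E\Delta_t^2=\eta^2/32$, so
$\E\sin^2\Delta_t\ge\eta^2/40$. The conditional variance of
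$\ell(w_t,z_t)-(1-\gamma_t)\ell(w_{t-1},z_t)$ given $\calF_t$ is
\[
  \frac{\gamma_t^2}{16}+\frac{|e^{\mathrm i\Delta_t}-(1-\gamma_t)|^2}{32}
  \ge\frac{\gamma_t^2}{16}+\frac{\sin^2\Delta_t}{32}.
\]
Hence $V_t=\E M_t^2$ satisfies $V_0\ge1/16$ and, minimizing over $\gamma_t$,
\[
  V_t\ge(1-\gamma_t)^2V_{t-1}+\frac{\gamma_t^2}{16}+\frac{\eta^2}{1280}
  \ge\frac{V_{t-1}}{1+16V_{t-1}}+\frac{\eta^2}{1280}.
\]
If $V_{t-1}\ge v:=\eta/160$, the right side is at least $v-16v^2+\eta^2/1280\ge v$. The claim follows by
induction.\qed

\end{document}
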